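# A Short Proof of the Characterization of Bayesian Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shmaya and Yariv (2008) showed that an agent's predictions can be explained as Bayesian if each one is a convex combination of those she would make after one more signal. They also showed that this condition is necessary at every history of positive probability. Their proof rests on Kolmogorov's Extension Theorem for standard Borel spaces. We replace that theorem by a single inequality: an event is no more likely than the set of states in which it can occur. The resulting proof uses only Carathéodory's basic construction of measures. It involves no approximation, no densities, and no integration. It also involves no topology on the states, so the characterization holds for every measurable state space.

**JEL classification:** C11, D80, D83.

**Keywords:** Bayesian Updating, Convex Hull, Extension of Measures.

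# 1. Introduction

## 1.1 Overview

An observer can record an agent's beliefs, but rarely knows how the agent thinks her evidence is generated. Calling her Bayesian therefore means that *some* joint distribution of states and signals has her reports as its conditional distributions. Shmaya and Yariv (2008) characterized such reports by a convex hull condition. Our aim is to prove their theorem with as little machinery as possible.

As an illustration, take a forecaster who gives rain a 40% chance. She would say 70% if the barometer fell and 10% if it rose. Her prior over (rain, no rain) then breaks into two pieces, each proportional to one of her later reports:

$$(0.4,\,0.6)=(0.35,\,0.15)+(0.05,\,0.45).$$

The four numbers on the right form a joint distribution of weather and barometer that explains what she says. If there is a second signal, the convex hull condition lets us break up each piece again, and so on.

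For any fixed number of signals, this is the entire proof. The difficulty is to fit all the pieces into one *countably additive* distribution over states and infinite signal sequences. This amounts to showing that events which shrink to the empty set have vanishing probability.

We resolve it by looking at the states in which each event can occur. Fix a state. Since each signal takes finitely many values, a sequence of finite-horizon events that shrinks to the empty set becomes impossible in that state after finitely many steps. So the sets of states in which the events remain possible also shrink to the empty set. The agent's prior is countably additive, so the probabilities of these sets vanish, and they bound the probabilities of the events.

## 1.2 Related Literature

The theorem, the necessity argument, and the recursive choice of weights are due to Shmaya and Yariv (2008). Related one-period conditions appear in van Fraassen (1995) and Huttegger (2024). Our simplification concerns the passage to the infinite horizon, for which we know of three other routes.

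Shmaya and Yariv construct consistent finite-horizon distributions and invoke Kolmogorov's theorem. The usual proof of that theorem puts a Polish topology on the states and shows that measures are inner regular with respect to compact sets. It then approximates a sequence of events by compact sets with summable errors, extracts a common point, and finally applies Carathéodory's theorem.

A second route draws the state first and iterates the splitting lemma of Aumann and Maschler (1995). See Ely, Frankel, and Kamenica (2015) for finitely many states and periods. In the present generality, this requires Radon–Nikodym derivatives, their adjustment on null sets, and the construction of a process from the resulting kernels.

A third route draws the signals first and then draws the state from the agent's limiting belief. This requires the martingale convergence theorem and a proof that the limit is a random probability measure.

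Each route uses the basic construction of measures and a further substantial theorem. The proof below uses the basic construction alone, and this is the sense in which it is simpler. In particular, it does not reprove Kolmogorov's theorem: the topology, the regularity, and the approximation are dropped altogether.

The projection device is classical. It goes back to Marczewski and Ryll-Nardzewski (1953), who showed that a finitely additive probability on a product algebra is countably additive if one marginal is countably additive and the other is compact. Our Lemma is an especially easy case of their result, and we prove it in full. We claim only its use for the present problem, which we have not seen elsewhere.

## 1.3 Structure of the Paper

Section 2 sets out the model and the two standard facts we use. Section 3 states and proves the main result. Section 4, which is not needed for that proof, applies the same Lemma to partially observed predictions. Section 5 concludes.

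# 2. The Model

The *states of nature* form a nonempty measurable space $K$, and $\Delta(K)$ is the set of probability measures on it. Shmaya and Yariv take $K$ to be standard Borel, which we do not require. The *signals* form a nonempty finite set $S$.

A *history* is an element of $S^*=\bigcup_{n\ge0}S^n$. We write $\varnothing$ for the empty history and $\alpha*s$ for the history $\alpha$ followed by the signal $s$. The *cylinder* $C_\alpha\subseteq S^\infty$ consists of the infinite sequences that begin with $\alpha$. The space $K\times S^\infty$ carries the product $\sigma$-algebra, which is generated by the sets $B\times C_\alpha$ with $B\subseteq K$ measurable. For a probability measure $\mu$ on this space, put $\mu(\alpha)=\mu(K\times C_\alpha)$.

An *updating rule* $\sigma$ assigns a prediction $\sigma[\alpha]\in\Delta(K)$ to each history $\alpha$.

**Definition (Bayesian Updating)** *A probability measure $\mu$ on $K\times S^\infty$ explains $\sigma$ if*

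$$\mu(B\times C_\alpha)=\mu(\alpha)\,\sigma[\alpha](B) \tag{1}$$

*for every history $\alpha$ and every measurable $B\subseteq K$. The rule $\sigma$ is Bayesian if some $\mu$ explains it.*

When $\mu(\alpha)>0$, equation (1) says that $\sigma[\alpha]$ is the conditional distribution of the state given $\alpha$. When $\mu(\alpha)=0$, both sides vanish and the prediction is unrestricted, as in Shmaya and Yariv (2008).

We use the following two facts.

**Carathéodory's Theorem** *Let $\mu$ be a finitely additive probability on an algebra of sets. Suppose that $\mu(E_j)\to0$ whenever $E_1\supseteq E_2\supseteq\cdots$ belong to the algebra and have empty intersection. Then $\mu$ extends to a probability measure on the generated $\sigma$-algebra.*

See Billingsley (1995, Theorem 3.1). The hypothesis is countable additivity on the algebra, expressed through the tails of a disjoint union.

**Compactness** *If $D_1\supseteq D_2\supseteq\cdots$ are nonempty finite unions of cylinders, then they have a common point.*

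Indeed, since $S$ is finite and the sets decrease, we can choose $s_1,s_2,\ldots$ in turn so that each cylinder $C_{(s_1,\ldots,s_n)}$ meets every $D_j$. Membership in a given $D_j$ depends on finitely many signals, so $(s_1,s_2,\ldots)$ belongs to it.

# 3. Main Result

A Bayesian's current prediction is an average of her possible next predictions, and any rule with this property at every history is Bayesian. The formal statement is Theorem 1 of Shmaya and Yariv (2008), without the restriction on $K$.

**Theorem 1** *Let $K$ be a measurable space, $S$ a finite set, and $\sigma:S^*\to\Delta(K)$ an updating rule.*

1. *If $\mu$ explains $\sigma$, then every history $\alpha$ with $\mu(\alpha)>0$ satisfies*
$$\sigma[\alpha]\in\operatorname{Conv}\{\sigma[\alpha*s]\mid s\in S\}. \tag{2}$$
2. *If every history satisfies (2), then $\sigma$ is Bayesian.*

The proof keeps track of the pieces into which the prior is broken. Call a family $(m_\alpha)_{\alpha\in S^*}$ of nonnegative measures on $K$ a *flow* if $m_\varnothing(K)=1$ and

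$$m_\alpha=\sum_{s\in S}m_{\alpha*s}\qquad\text{for every }\alpha. \tag{3}$$

**Lemma (Flows)** *For every flow there is a probability measure $\mu$ on $K\times S^\infty$ such that $\mu(B\times C_\alpha)=m_\alpha(B)$ for all $\alpha$ and all measurable $B\subseteq K$.*

**Proof of Lemma.** For $n\ge0$ and measurable sets $B_\alpha\subseteq K$, put

$$\mu(E)=\sum_{\alpha\in S^n}m_\alpha(B_\alpha),\qquad\text{where }E=\bigcup_{\alpha\in S^n}B_\alpha\times C_\alpha .$$

Given $n$, the event $E$ determines the sets $B_\alpha$. Rewriting $E$ with $n+1$ in place of $n$ means taking $B_{\alpha*s}=B_\alpha$, which by (3) leaves the sum unchanged. So $\mu$ is well defined. Any two such events can be written with the same $n$. Hence they form an algebra, on which $\mu$ is a finitely additive probability.

The projection of $E$ on $K$ is the measurable set $\widehat E=\bigcup_{\alpha\in S^n}B_\alpha$. Since $E\subseteq\widehat E\times S^\infty$,

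$$\mu(E)\le m_\varnothing(\widehat E). \tag{4}$$

Let events $E_j$ in the algebra decrease to the empty set. Then so do the sets $\widehat E_j$. For if a state $k$ belonged to all of them, the sections $\{x\in S^\infty\mid (k,x)\in E_j\}$ would be decreasing nonempty finite unions of cylinders. By compactness they would share a point $x$, and $(k,x)$ would lie in every $E_j$.

As $m_\varnothing$ is a probability measure, $m_\varnothing(\widehat E_j)\to0$. By (4), $\mu(E_j)\to0$, and Carathéodory's theorem extends $\mu$ to the product $\sigma$-algebra. ∎

**Proof of Theorem 1.** Suppose that $\mu$ explains $\sigma$. The cylinders $C_{\alpha*s}$ partition $C_\alpha$, so $\mu(\alpha)=\sum_s\mu(\alpha*s)$ and, by (1),

$$\mu(\alpha)\,\sigma[\alpha]=\sum_{s\in S}\mu(\alpha*s)\,\sigma[\alpha*s]. \tag{5}$$

When $\mu(\alpha)>0$, dividing by it gives (2).

Conversely, suppose that (2) always holds. Put $p_\varnothing=1$. Given $p_\alpha\ge0$, multiply a convex combination in (2) by $p_\alpha$ to obtain numbers $p_{\alpha*s}\ge0$ with

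$$p_\alpha\,\sigma[\alpha]=\sum_{s\in S}p_{\alpha*s}\,\sigma[\alpha*s].$$

Thus $m_\alpha=p_\alpha\sigma[\alpha]$ is a flow, and the Lemma gives $\mu$ with $\mu(B\times C_\alpha)=p_\alpha\sigma[\alpha](B)$. Taking $B=K$ shows that $p_\alpha=\mu(\alpha)$, so (1) holds. ∎

**Null Histories.** The two parts of Theorem 1 differ in their treatment of histories of probability zero. The same proof gives an exact equivalence. The rule $\sigma$ is Bayesian if and only if some set $T\subseteq S^*$ containing the empty history satisfies

$$\sigma[\alpha]\in\operatorname{Conv}\{\sigma[\alpha*s]\mid \alpha*s\in T\}\qquad\text{for every }\alpha\in T.$$

For necessity, take $T=\{\alpha\mid\mu(\alpha)>0\}$ and use (5). For sufficiency, run the recursion with these convex combinations, giving weight zero to histories outside $T$ and to all their continuations.

**The Remaining Tool.** Some construction of a measure is unavoidable. Take $K=S=\{0,1\}$ and

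$$\sigma[s_1,\ldots,s_n](\{1\})=\sum_{i=1}^n s_i2^{-i}+2^{-n-1}.$$

Each prediction is the midpoint of its two distinct continuations. So (2) holds, and (5) forces $\mu(\alpha)=2^{-n}$ for all $\alpha\in S^n$. Under $\mu$, the number $\sum_i s_i2^{-i}$ is therefore uniform on $[0,1]$. Even with two states, then, Theorem 1 implies the existence of Lebesgue measure. The one theorem we import is the one ordinarily used to construct that measure.

# 4. Partial Observations

Shmaya and Yariv also treat predictions that are observed only on a set $A\subseteq S^*$. They fill in the missing predictions one at a time, distinguishing four cases. The Lemma allows us to skip that step.

An *$A$-subtree* is a pair $(r,L)$, where $r\in A$ and $L\subseteq A$ is a set of extensions of $r$ such that each sequence in $C_r$ has exactly one prefix in $L$. By compactness, $L$ is finite.

Say that $\mu$ *explains* $\sigma:A\to\Delta(K)$ if (1) holds for all $\alpha\in A$. Such a $\mu$ exists exactly when $\sigma$ extends to a Bayesian rule on $S^*$. Indeed, the missing predictions can be taken to be the conditional distributions under $\mu$, with arbitrary values at null histories.

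**Theorem 2 (Partial Observations)** *Let $\sigma:A\to\Delta(K)$.*

1. *If $\mu$ explains $\sigma$, then every $A$-subtree $(r,L)$ with $\mu(r)>0$ satisfies*
$$\sigma[r]\in\operatorname{Conv}\{\sigma[l]\mid l\in L\}. \tag{6}$$
2. *If every $A$-subtree satisfies (6), then some $\mu$ explains $\sigma$.*

**Proof.** Part 1 follows as in (5), since the cylinders $C_l$, $l\in L$, partition $C_r$.

For part 2, by the Lemma it suffices to find a flow in which $m_\alpha$ is a multiple of $\sigma[\alpha]$ for each $\alpha\in A$. We may assume that $A$ is nonempty. Take a shortest $r_0\in A$. Assign the measure $\sigma[r_0]$ to $r_0$ and its prefixes, and zero to all histories that are neither prefixes nor extensions of $r_0$.

Suppose that $r\in A$ has been assigned a multiple $m_r$ of $\sigma[r]$, and that its proper extensions are still unassigned. Let $L$ consist of the proper extensions of $r$ that lie in $A$ and have no element of $A$ strictly between them and $r$.

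If $(r,L)$ is an $A$-subtree, use (6) to write $m_r=\sum_{l\in L}c_l\sigma[l]$ with $c_l\ge0$. To each history $v$ on a path from $r$ to $L$, assign the sum of the terms $c_l\sigma[l]$ for which $l$ equals or extends $v$. Then repeat the procedure at each $l\in L$.

Otherwise, some sequence in $C_r$ never meets $A$ after $r$. Assign $m_r$ to the extensions of $r$ along that sequence, and zero to all its other extensions.

Each repetition begins at a longer history, so every history is eventually assigned a measure. The assignments satisfy (3), and each $\alpha\in A$ receives a multiple of $\sigma[\alpha]$. ∎

# 5. Conclusions

The convex hull condition says that the agent's prior can be broken up, signal after signal, into multiples of her later predictions. Because there are finitely many signals, the joint distribution defined by these pieces inherits countable additivity from the prior, through inequality (4). These two observations prove the characterization of Shmaya and Yariv, and neither depends on the structure of the state space.

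# References

[1] Robert J. Aumann and Michael B. Maschler, with Richard E. Stearns (1995), *Repeated Games with Incomplete Information*, MIT Press.

[2] Patrick Billingsley (1995), *Probability and Measure*, Third Edition, Wiley.

[3] Jeffrey Ely, Alexander Frankel, and Emir Kamenica (2015), "Suspense and Surprise," *Journal of Political Economy*, Volume 123(1), pages 215–260.

[4] Simon M. Huttegger (2024), "Superconditioning," manuscript, January 2024.

[5] Edward Marczewski and Czesław Ryll-Nardzewski (1953), "Remarks on the Compactness and Non Direct Products of Measures," *Fundamenta Mathematicae*, Volume 40, pages 165–170.

[6] Eran Shmaya and Leeat Yariv (2008), "Foundations for Bayesian Updating," working paper, Caltech, version of February 26, 2008.

[7] Bas C. van Fraassen (1995), "Belief and the Problem of Ulysses and the Sirens," *Philosophical Studies*, Volume 77, pages 7–37.
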